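# When do flow updates prevent freezing in domain decomposition for optimal transport?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ cells per axis, domain decomposition for optimal transport can need far more than $O(n)$ iterations. This is known as freezing. Medina and Schmitzer proposed flow updates as a remedy and supported this by experiments. We determine when the remedy works, for the quadratic cost and nearest-neighbour flow updates between composite cells. A discrete entropy inequality shows that the resulting hybrid scheme can only slow down near gradients of *subharmonic* functions. Consequently, if the target is concentrated on a set of zero two-dimensional Hausdorff measure, any fixed accuracy is reached in $O(n)$ iterations from every initialization. For semi-discrete problems we give a rate, while domain decomposition alone can need order $n^2$ iterations. The dimension threshold is sharp: on pixel grids the hybrid scheme can freeze when the target is a parallelogram. Finally, cycling through sheared partitions gives $O(n)$ iterations for all targets.

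## 1 Introduction

### 1.1 Motivation

**Domain decomposition and freezing.** Domain decomposition [2, 7] improves a transport plan by optimizing it on every cell of a partition of the source domain, alternating between two staggered partitions. If the cells have width of order $1/n$, mass moves by $O(1/n)$ per iteration. A bad initialization therefore requires at least order $n$ iterations.

In one dimension the algorithm is related to odd-even sorting, which attains this order [7]. In higher dimensions, Bonafini, Medina and Schmitzer [6] found that on this time scale the iterates can come to rest at a suboptimal plan. They called this *freezing*.

**Flow updates.** Medina and Schmitzer [13] attribute freezing to curl. They remove it with *flow updates*, which exchange mass between adjacent cells according to a min-cost flow. Formally this is an $L^\infty$-version of the Angenent–Haker–Tannenbaum (AHT) scheme [1]. They prove convergence of the resulting *hybrid scheme* at fixed resolution, and their experiments show no freezing.

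They also note that all gradient maps are stationary for the AHT scheme, so that a rate improving on pure domain decomposition may be out of reach. We are not aware of any such rate. An entropic relaxation of the AHT scheme is studied in [11], in continuous space and at fixed regularization.

**What do the two steps enforce together?** An optimal map is the gradient of a convex function. Flow updates can be expected to produce a gradient. How much convexity does domain decomposition add within $O(n)$ iterations, and for which targets is that enough?

Counting the decrease of the objective does not answer this. At the gradient of a smooth non-convex function both steps gain only $O(n^{-2})$, whereas a gain of order $n^{-1}$ is needed. One has to show that small instabilities grow fast enough, whatever the flow updates do in between.

### 1.2 Contributions and outline

**The scheme.** We study [13, Algorithm 3] with one change: the flow update acts on the cells of one composite partition instead of on basic cells. The min-cost flow problem then has $2^d$ times fewer vertices. Our positive results use this change, and our counterexample holds for both versions. We allow any regularization $\varepsilon\ge0$ with $n\varepsilon\log n\to0$, including the choice $\varepsilon\sim n^{-2}$ of [13].

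**An entropy inequality.** In Section 3 we find a local quantity $\Phi$, comparable to the spread of the targets within a cell, which approximately satisfies $\partial_t\Phi+\operatorname{div}u\ge0$. Here $u$ is the barycentric map. The construction is analogous to kinetic entropies for conservation laws [9].

**Structure of slow iterates.** In Section 4 we deduce that if the objective barely decreases during order $n$ iterations, then some iterate is close to the gradient of a subharmonic function (Theorem 4.3). This holds uniformly over all targets.

**A dimension threshold.** In Section 5 we show that there is no freezing if the target is concentrated on an $\mathcal H^2$-null set, with a rate for finite targets (Theorem 5.3). In the plane this covers every singular target. The key geometric fact is that a Lipschitz subharmonic function with gradients in such a set is convex. For finite sets in the plane this goes back to Bergkvist and Rullgård [4]; see also [8].

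**Freezing and its removal.** In Section 6 we give a two-dimensional target for which the hybrid scheme freezes. We then show that sheared partitions remove freezing for all targets (Theorem 6.2). Both results have analogues in discretizations of the Monge–Ampère equation, where a fixed stencil cannot certify convexity and further lattice directions are used [3, 15].

## 2 Background

### 2.1 Setting and notation

- Let $d\ge2$, let $X\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $Y$ be the closed unit ball. Set $X^r=\{x\in X:\operatorname{dist}(x,\partial X)>r\}$.
- The probability measure $\mu$ on $X$ has a positive Lipschitz density $f$.
- Let $h=1/n$. Let $\ell$ be Lebesgue measure, or $s^{-d}$ times the counting measure on a translate of $s^{-1}\mathbb Z^d$, where $s\in\mathbb N$. Let $\ell^n$ be its image under $x\mapsto hx$. The source $\mu^n$ is the normalization of $f\ell^n|_X$. The second choice is a *pixel grid* with $s^d$ pixels per basic cell.
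- The target $\nu$ is any probability measure on $Y$. We set $\theta=n\varepsilon\log n$ and assume $\theta\le1$.
- Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $X$ and $f$. We assume $n\ge C$.
- We write $\bar y(\rho)$ for the barycentre of $\rho$, $W_1$ for the 1-Wasserstein distance, and $\pi_\phi=(\mathrm{id},\nabla\phi)_\#\mu$.

### 2.2 Entropic optimal transport

We use the cost $c(x,y)=-x\cdot y$, which produces the same iterates as $\frac12|x-y|^2$. The objective on $\Pi(\mu^n,\nu)$ is
$$E(\pi)=\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu^n\otimes\nu).$$
For $\varepsilon=0$ all KL terms are omitted. Minimizers have monotone support if $\varepsilon=0$, and a density of the form $g_1(x)g_2(y)e^{x\cdot y/\varepsilon}$ if $\varepsilon>0$.

Let $\operatorname{gap}(\pi)$ be $\int c\,d\pi$ minus the least transport cost of a plan with the same marginals. On measures supported in a fixed bounded set, the gap is $W_1$-Lipschitz. By Brenier's theorem [5], optimal plans with source $\mu$ are unique, and they are exactly the plans $\pi_\phi$ with $\phi$ convex.

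### 2.3 Domain decomposition and flow updates

Let $Z=[-1,1)^d$ and $X_J=X\cap h(J+Z)$. The composite partitions $\mathcal J_A$ and $\mathcal J_B$ are indexed by $J\in(2\mathbb Z+1)^d$ and $J\in(2\mathbb Z)^d$, respectively. Cells with $m_J:=\mu^n(X_J)=0$ are dropped. A cell is *interior* if $h(J+Z)\subset X$. For $a\in\{\pm1\}^d$, the cells $J$ and $J+a$ overlap in one *basic cell* of width $h$.

For a plan $\pi$, let $\pi_J$ be its restriction to $X_J\times Y$, and let $\rho_J$ be the $Y$-marginal of $\pi_J/m_J$. An *$A$-step* replaces each $\pi_J$, $J\in\mathcal J_A$, by a minimizer of the restricted objective with the same marginals. A *$B$-step* does the same on $\mathcal J_B$.

**Definition 2.1 (Flow update and hybrid scheme).** For $A$-cells with $J'=J\pm2e_l$, choose any coupling of their normalized $X$-marginals. Glue it to $\pi_J/m_J$ to obtain a random triple $(x,y,x')$, and let $\hat\pi_{JJ'}$ be the law of $(x',y)$. Set $\hat\pi_{JJ}=\pi_J/m_J$.

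A *flow update* replaces $\pi$ by a plan $\sum w_{JJ'}\hat\pi_{JJ'}$ of least transport cost, where $w\ge0$ is supported on these pairs and has row and column sums $(m_J)_J$. A *round* consists of an $A$-step, a $B$-step and a flow update. We write $\pi^k$ for the plan after $k$ rounds. Ties are broken arbitrarily.

A flow update preserves the marginals and increases neither term of $E$ [13, Section 3.2]. Thus $D^k:=E(\pi^k)-E(\pi^{k+1})\ge0$ whenever $E(\pi^k)<\infty$.

**Lemma 2.2.** One has $\sum_{k\ge1}D^k\le C$. Moreover, $\operatorname{gap}(\pi^{k'})\le\operatorname{gap}(\pi^k)+Ch$ for $1\le k\le k'$.

*Proof.* Compare the output of a $B$-step with $\sum_J\mu^n|_{X_J}\otimes\rho_J$. Their transport costs differ by $O(h)$. The entropy of the latter is at most $\sum m_J\log(1/m_J)\le C\log n$. Hence $\varepsilon\,\mathrm{KL}(\pi^k|\mu^n\otimes\nu)\le Ch$ for $k\ge1$. Both claims follow from monotonicity of $E$. ∎

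## 3 An entropy inequality for the hybrid scheme

### 3.1 Intuition for singleton basic cells

Suppose that $f$ is constant, $s=1$ and $\varepsilon=0$. Mass placed in corner $a$ of cell $J$ is next processed in cell $J+a$, so we regard $a$ as its velocity. Each cell problem distributes the $2^d$ velocities equally so as to maximize the mean of $a\cdot y$. Keeping all incoming velocities is admissible, so solving can only increase this mean.

Between two solves, $a\cdot y$ is transported with flux $a(a\cdot y)$. If all targets in a cell are close to $u$, the mean flux is close to $u$, because the mean of $a\otimes a$ is the identity. Thus spread must build up wherever $\operatorname{div}u<0$. We now make this precise.

### 3.2 The cell entropy

Let $\sigma=2^{-d}\ell|_Z$, with barycentre $\bar\xi$. Let $Z_a\subset Z$ be the half-open unit cube in direction $a$. The barycentre of $\sigma|_{Z_a}$ is $\bar\xi+a/2$. We abbreviate $2^{-d}\sum_a$ by $\operatorname{avg}_a$.

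**Definition 3.1 (Cell entropy and spread).** For probability measures $\sigma'$ on $Z$ and $\rho$ on $Y$, and for $p\in\mathbb R^d$, set
$$V_p(\sigma',\rho)=\sup_{\kappa\in\Pi(\sigma',\rho)}\int(\xi-\bar\xi)\cdot(y-p)\,d\kappa-n\varepsilon\,\mathrm{KL}(\kappa|\sigma'\otimes\nu).$$
The *cell entropy* is $\Phi(\rho)=V_p(\sigma,\rho)$, which does not depend on $p$. The *spread* is
$$S(\rho)=\int|y-\bar y(\rho)|\,d\rho+\theta+h.$$

Joint convexity of KL makes $V_p$ jointly concave. In particular, $\Phi$ is concave.

**Lemma 3.2.** Let $\rho\le Cn^d\nu$, as is the case for the marginal of an interior cell.

1. One has $|\Phi(\rho)|\le CS(\rho)$ and $S(\rho)\le4d\,\Phi(\rho)+C(\theta+h)$.
2. If probability measures $\sigma',\rho'$ have densities $1+O(h)$ with respect to $\sigma,\rho$, then $V_{\bar y(\rho)}(\sigma',\rho')=\Phi(\rho)+O(hS(\rho))$.

*Proof.* Put $p=\bar y(\rho)$. Whenever $\rho'\le2\rho$, we have $|V_p(\sigma',\rho')|\le CS(\rho)$. Indeed, drop KL for the upper bound and use the product coupling for the lower bound. This gives the first estimate.

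Next split $\rho=\frac12(\rho_++\rho_-)$ at a median $t$ of $y_l$, and assign $\rho_{a_l}$ to every point of $Z_a$. This competitor gives
$$\Phi(\rho)\ge\tfrac12\int|y_l-t|\,d\rho-C\theta\ge\tfrac14\int|y_l-p_l|\,d\rho-C\theta.$$
Summing over $l$ completes item 1.

For item 2, choose an affine path $(\sigma_t,\rho_t)$, $t\in[-1,1]$, which equals $(\sigma,\rho)$ at $0$ and $(\sigma',\rho')$ at $t=Ch$. For suitable $C$ its densities remain in $[0,2]$. The function $t\mapsto V_p(\sigma_t,\rho_t)$ is concave and bounded in absolute value by $CS(\rho)$. It is therefore $CS(\rho)$-Lipschitz on $[-\frac12,\frac12]$. ∎

Consider an $A$- or $B$-step. Write $u_J,\Phi_J,S_J$ for $\bar y(\rho_J),\Phi(\rho_J),S(\rho_J)$ on its cells. Use primes for these quantities evaluated on the output of the step, on cells of the other partition.

**Lemma 3.3 (One step).** For each interior cell $J$ there are $\Phi_{J,a}\in\mathbb R$ and $u_{J,a}\in Y$ such that
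$$|\Phi_{J,a}|\le CS_J,\qquad \operatorname{avg}_a\Phi_{J,a}=\Phi_J+O(hS_J),\qquad\operatorname{avg}_au_{J,a}=u_J+O(h),\tag{1}$$
$$\Phi_J\le2\operatorname{avg}_a(a\cdot u_{J,a})+Ch.\tag{2}$$
If $J'$ and all $J'-a$ are interior, then
$$\Phi'_{J'}\ge\operatorname{avg}_a\big(\Phi_{J'-a,a}+\tfrac12a\cdot u_{J'-a}\big)-ChS'_{J'},\tag{3}$$
$$u'_{J'}=\operatorname{avg}_au_{J'-a,a}+O(h),\qquad|u'_{J'}-u_{J'-a}|\le C(S'_{J'}+S_{J'-a}).\tag{4}$$

*Proof.* In the coordinate $\xi=x/h-J$, the normalized source marginal $\sigma_J$ has density $1+O(h)$ with respect to $\sigma$. The cell solution is a maximizer for $V_{u_J}(\sigma_J,\rho_J)$. Let $(\kappa^J_\xi)_\xi$ be its disintegration, and set
$$v(\xi)=\bar y(\kappa^J_\xi),\qquad g(\xi)=(\xi-\bar\xi)\cdot(v(\xi)-u_J)-n\varepsilon\,\mathrm{KL}(\kappa^J_\xi|\nu).$$
Define $\Phi_{J,a}$ and $u_{J,a}$ as the $\sigma$-means of $g$ and $v$ over $Z_a$.

**Proof of (1).** Lemma 3.2 gives $\int g\,d\sigma_J=\Phi_J+O(hS_J)$. Since also $\int g_+\,d\sigma_J\le CS_J$, we obtain $\int|g|\,d\sigma_J\le CS_J$. Replacing $\sigma_J$ by $\sigma$ gives (1).

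**Proof of (2).** The map $v$ is monotone. For $\varepsilon=0$ this follows from monotonicity of the support. For $\varepsilon>0$, it is a positive multiple of the gradient of a log-Laplace transform.

The measure $\sigma$ is a product, and it gives equal mass to the two halves of a line parallel to $e_l$. On such a line choose $t$ separating the values of $v_l$ on the two halves. Integrating along the line,
$$\int(\xi_l-\bar\xi_l)v_l=\int(\xi_l-\bar\xi_l)(v_l-t)\le2\int|v_l-t|=2\int a_lv_l.$$
Hence $\int g\,d\sigma\le2\operatorname{avg}_a(a\cdot u_{J,a})$, which gives (2).

**Proof of (3) and (4).** Define a competitor by $\kappa_\xi=\kappa_\xi^{J'-a}$ for $\xi\in Z_a$, and put $\tilde\rho=\int\kappa_\xi\,d\sigma$. The true marginal $\rho'_{J'}$ is a mixture of the same fibres, with weights differing by factors $1+O(h)$. Lemma 3.2 therefore gives
$$\Phi'_{J'}+ChS'_{J'}\ge\Phi(\tilde\rho)\ge\operatorname{avg}_a\big(\Phi_{J'-a,a}+\tfrac12a\cdot u_{J'-a}\big).$$
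Taking barycentres gives the first part of (4). For the second, the normalized marginal of the shared basic cell is bounded by both $C\rho_{J'-a}$ and $C\rho'_{J'}$. Compare both barycentres with its barycentre. ∎

### 3.3 Balance law for one round

In the round starting at $\pi^k$, we use superscripts $(k,j)$ for the following cell quantities:

- $j=0$: $A$-cells at the start;
- $j=1$: $B$-cells after the $A$-step;
- $j=2$: $A$-cells after the $B$-step;
- $j=3$: $A$-cells after the flow update, so that $(k,3)=(k+1,0)$.

We view them as step functions, equal to zero off the interior cells. Write $u^k=u^{k,0}$ and $\Phi^k=\Phi^{k,0}$. Let $S^k(x)$ be the sum of $S_J^{k,j}$ over $j=0,1,2$ and over interior cells with $|hJ-x|_\infty\le4h$. Then $S^k\le C$ and $|\Phi^k|\le CS^k$.

Chaining the second estimate in (4) gives, for $x\in X^{10\sqrt dh}$,
$$|u_J^{k,j}-u^k(x)|\le CS^k(x)\qquad\text{if }j\le2\text{ and }|hJ-x|_\infty\le2h.\tag{5}$$
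Set $\Omega=X^{40\sqrt dh}$.

**Proposition 3.4 (Entropy inequality).** Let $\zeta\in W^{1,1}$ have compact support in $\Omega$. Then
$$\Big|\int\zeta\,(u^{k+1}-u^k)\,dx\Big|\le Ch\|\zeta\|_{W^{1,1}}.\tag{6}$$
If $\zeta\ge0$, then also
$$\int\zeta\,(\Phi^{k+1}-\Phi^k)\,dx\ge h\int u^k\cdot\nabla\zeta\,dx-Ch\int S^k(\zeta+|\nabla\zeta|)\,dx.\tag{7}$$

*Proof.* Let $\zeta_J$ be the mean of $\zeta$ over $h(J+Z)$. Poincaré's inequality gives
$$|\zeta_{J'}-\zeta_J|\le Ch^{1-d}\int_{h(J+3Z)}|\nabla\zeta|\qquad\text{for }|J'-J|_\infty\le2.\tag{8}$$
Write $\mathrm{Err}$ for any term bounded by $Ch\int S^k(\zeta+|\nabla\zeta|)$.

For the $A$-step, (3) gives
$$\int\zeta\Phi^{k,1}\ge h^d\sum_{J,a}\zeta_{J+a}\Phi_{J,a}+\frac{h^d}2\sum_{J,a}\zeta_{J+a}\,a\cdot u_J^{k,0}-\mathrm{Err}.$$
By (1) and (8), the first term equals $\int\zeta\Phi^{k,0}+\mathrm{Err}$. For the second, integration by parts yields
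$$h^d\sum_aa_l\zeta_{J+a}=h\int\varphi_{J,l}\,\partial_l\zeta,\qquad
\varphi_{J,l}(x)=\Big(1-\frac{|x_l-hJ_l|}{2h}\Big)_+\prod_{i\ne l}\frac{\mathbf 1_{|x_i-hJ_i|<2h}}2.$$
For each $l$, these functions form a partition of unity almost everywhere. By (5), the second term is thus $\frac h2\int u^k\cdot\nabla\zeta+\mathrm{Err}$. The same argument applies to the $B$-step, which contributes the other half of the main term in (7).

For the flow update set $P_{JJ'}=w_{JJ'}/m_{J'}$. Near the support of $\zeta$,
$$\sum_JP_{JJ'}=1,\qquad\sum_{J'}P_{JJ'}=1+O(h),\qquad\rho_{J'}^{k,3}=\sum_JP_{JJ'}\rho_J^{k,2}.$$
Concavity gives
$$\Phi_{J'}^{k,3}\ge\sum_JP_{JJ'}\Phi_J^{k,2}.\tag{9}$$
Together with (8), this implies $\int\zeta\Phi^{k,3}\ge\int\zeta\Phi^{k,2}-\mathrm{Err}$, proving (7).

For (6), perform the same summations with the identities for $u$ in (1) and (4), and with $u^{k,3}_{J'}=\sum_JP_{JJ'}u_J^{k,2}$. All the vectors are bounded by $1$, so by (8) each step contributes $O(h\|\zeta\|_{W^{1,1}})$. ∎

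Inequality (9) is the reason for moving whole composite cells in the flow update.

### 3.4 Dissipation controls spread and curl

**Proposition 3.5.** Suppose $E(\pi^k)<\infty$, and set $\delta_k=n(D^k+D^{k+1})+\theta+h$. There is a Lipschitz function $\beta^k$ on $\Omega$ such that
$$\|S^k\|_{L^1}+\|u^k-\nabla\beta^k\|_{L^1(\Omega)}\le C\delta_k.$$

*Proof.* **Step 1: spread in the $A$-step.** Let $\pi$ be the output of the $A$-step. In each interior $B$-cell, let $\tau$ exchange diagonally opposite basic cells by translation. Put $t(x)=\min\{1,f(\tau x)/f(x)\}$, and replace the fibre $\pi_x$ by
$$(1-t(x))\pi_x+t(x)\pi_{\tau x}.$$
Since $tf\ell^n$ is $\tau$-invariant, this preserves the cell marginals. By convexity it does not increase KL. It is therefore a competitor for the $B$-step.

On corner $a$ of an $A$-cell we have $\tau x-x=ha$. The boundary layer has mass $O(h)$, so
$$D^k\ge\int t(x)(\tau x-x)\cdot\bar y(\pi_x)\,d\mu^n
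\ge h\sum_Jm_J\operatorname{avg}_a(a\cdot u_{J,a})-Ch^2,$$
where the sum runs over interior $A$-cells. By (2) and Lemma 3.2,
$$h^d\sum_JS_J^{k,0}\le C(nD^k+\theta+h).\tag{10}$$

**Step 2: the other spreads.** Sum (3) and (9) over the cells where they apply. The terms $a\cdot u_J$ cancel, except in $O(n^{d-1})$ cells near the boundary, and all terms are bounded. Hence
$$\int\Phi^{k,j}\le\int\Phi^{k,j+1}+Ch,\qquad j=0,1,2.$$
By (10) for the next round, $\int\Phi^{k,3}\le C\delta_k$. Lemma 3.2 now gives $\|S^k\|_{L^1}\le C\delta_k$.

**Step 3: curl.** Consider the graph of $A$-cells with centres in $X^{20\sqrt dh}$ and with edges $(J,J+2e_l)$. Let $(F_{J,l})$ be a circulation on it with $|F_{J,l}|\le1$. Send mass $h^d|F_{J,l}|/C$ along each edge, in the direction given by the sign, and leave the rest in place. For large $C$ this is an admissible flow.

For any gluing, moving unit mass from $J$ to $J'$ lowers the transport cost by
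$$\mathbb E[(x'-x)\cdot y]=h(J'-J)\cdot u_J^{k,2}+O(hS_J^{k,2}).$$
Optimality of the flow update, (5) and Step 2 imply
$$h^d\sum F_{J,l}\,e_l\cdot u_J^{k,2}\le C\delta_k.$$
Circulations are the orthogonal complement of discrete gradients. By $\ell^1$–$\ell^\infty$ duality there are numbers $\beta_J$ with
$$h^d\sum_{J,l}\Big|e_l\cdot u_J^{k,2}-\frac{\beta_{J+2e_l}-\beta_J}{2h}\Big|\le C\delta_k.$$
Let $\beta^k$ be their multilinear interpolation. Its partial derivatives are convex combinations of adjacent difference quotients, so (5) completes the proof. ∎

## 4 Structure of slow iterates

**Definition 4.1.** Let $\mathcal G$ be the set of plans $\pi_\phi$ with $\phi$ 1-Lipschitz and subharmonic in the interior of $X$. Distances to sets of plans are measured in $W_1$.

**Lemma 4.2.** If $\phi,\phi'$ are subharmonic and $(d+1)$-Lipschitz, then
$$\int_{X^{2r}}|\nabla\phi-\nabla\phi'|^2\le C\sup_{X^r}|\phi-\phi'|.$$
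In particular, $\mathcal G$ is compact.

*Proof.* Choose a Lipschitz cutoff $\chi$ equal to $1$ on $X^{2r}$ and $0$ off $X^r$, with $\int|\nabla\chi|\le C$. The non-negative measures $\chi\Delta\phi$ and $\chi\Delta\phi'$ have mass at most $C$. Integrating $\int\chi|\nabla(\phi-\phi')|^2$ by parts gives the estimate. Compactness follows from the Arzelà–Ascoli theorem. ∎

**Theorem 4.3 (Slow iterates are nearly subharmonic gradients).** Let $0<\lambda\le1$ and $K=\lceil\lambda n\rceil$. Suppose $E(\pi^0)<\infty$, and set
$$\delta=E(\pi^0)-E(\pi^{K+1})+\theta+h,\qquad\alpha=\frac1{2d+28}.$$
Then
$$\min_{0\le k\le K}\operatorname{dist}(\pi^k,\mathcal G)\le C\delta^\alpha,$$
where $C$ depends only on $X$, $f$ and $\lambda$.

The main difficulty is to exclude oscillations on scales between $h$ and $1$. We use a quantitative form of the div–curl argument of Murat and Tartar [14].

*Proof.* We may assume that $\delta$ is small. Put $r=\delta^{1/(d+14)}$. Since $h\le\delta$, we have $X^r\subset\Omega$. Also $h\sum_{k<K}\delta_k\le C\delta$.

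Let $\zeta^0,\dots,\zeta^{K-1}$ be non-negative $H^1$ functions compactly supported in $\Omega$, with $\zeta^0=\zeta^{K-1}=0$. Sum (7), sum by parts in $k$, and use $|\Phi^k|\le CS^k$ and $\|S^k\|_{L^2}\le C\sqrt{\delta_k}$. This yields
$$h\sum_k\int u^k\cdot\nabla\zeta^k\le C\sqrt\delta\,\max_k\big(\|\zeta^k\|_{H^1}+n\|\zeta^k-\zeta^{k-1}\|_{L^2}\big).\tag{11}$$
Let $\omega_r$ be a standard radial mollifier supported in $B_r$, and write $v_r=\omega_r*v$.

**Step 1: no oscillations below scale $r$.** Let $G$ be the fundamental solution of the Laplacian, and put $R=\nabla(G-G_r)$. The mean value property, scaling and the Fourier transform give, respectively,
$$\operatorname{spt}R\subset\overline{B_r},\qquad\|R\|_{L^1}\le C_1r,\qquad\|\nabla(R*g)\|_{L^2}\le2\|g\|_{L^2}.$$
For a vector field write $R*v=\sum_lR_l*v_l$. If $\mathbb P$ denotes the projection onto divergence-free fields, then
$$v-v_r=\nabla(R*v)+\mathbb P(v-v_r).\tag{12}$$

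The last term vanishes on $X^{3r}$ if $v$ is a gradient on $X^r$, since $R*\nabla\beta=\beta-\beta_r$. The operator $\mathbb P$ is bounded on $L^2$ and of weak type $(1,1)$ [16, Chapter II]. By Proposition 3.5, the subset of $X^{3r}$ where $|\mathbb P(u^k-u_r^k)|>t$ therefore has measure at most $C\min\{1,\delta_k/t,t^{-2}\}$. Integrating in $t$,
$$\|\mathbb P(u^k-u_r^k)\|_{L^1(X^{3r})}\le C\sqrt{\delta_k}.\tag{13}$$

Set $\psi^k=R*u^k$. Then $|\psi^k|\le C_1r$ and $\|\nabla\psi^k\|_{L^2}\le C$. Apply (6) to the functions $R_l*g$, for $g\in L^2(X^{3r})$. By duality,
$$\|\psi^{k+1}-\psi^k\|_{L^2(X^{3r})}\le Ch.$$

Choose a cutoff $\chi$ equal to $1$ on $X^{4r}$ and $0$ off $X^{3r}$, with $|\nabla\chi|\le1/r$ and $\int|\nabla\chi|\le C$. Choose $\vartheta_k\in[0,1]$ with increments $O(h)$, vanishing at $k=0$ and $k=K-1$ and equal to $1$ on the middle third.

For $\zeta^k=\vartheta_k\chi(\psi^k+C_1r)$, the maximum in (11) is at most $C$. The term containing $\nabla\chi$ contributes $O(r)$. Using (12) and (13), we obtain
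$$h\sum_k\vartheta_k\int\chi\,u^k\cdot(u^k-u_r^k)\le C(r+\sqrt\delta)\le Cr.$$
Jensen's inequality gives
$$|v-v_r|^2\le2v\cdot(v-v_r)+(|v|^2)_r-|v|^2.$$
For $|v|\le1$, the integral of the last difference against $\chi$ is at most $\|\chi_r-\chi\|_{L^1}\le Cr$. By averaging, some $k$ in the middle third satisfies
$$\int_{X^{4r}}|u^k-u_r^k|^2\le Cr,\qquad\delta_k\le C\delta.\tag{14}$$
We fix this $k$.

**Step 2: sign of the divergence.** Let $(\vartheta'_j)_j$ be a tent function centred at $k$, of half-width $r^3n$, normalized by $h\sum_j\vartheta'_j=1$. For $x\in X^{3r}$, insert $\zeta^j=\vartheta'_j\,\omega_r(x-\cdot)$ into (11). This gives
$$-h\sum_j\vartheta'_j\operatorname{div}u_r^j(x)\le C\sqrt\delta\,r^{-6-d/2}=Cr.$$
By (6), $\operatorname{div}u_r^j(x)$ changes by at most $Ch/r^2$ per round. It thus varies by at most $Cr$ on the support of the tent. Consequently $\operatorname{div}u_r^k\ge-Cr$ on $X^{3r}$.

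**Step 3: the potential.** By Proposition 3.5 and (14), on $X^{3r}$ we have
$$|\nabla\beta_r^k-u_r^k|+|\Delta\beta_r^k-\operatorname{div}u_r^k|\le C\delta r^{-d-1}\le Cr.$$
For suitable $C_2$, the function $\phi_0=\beta_r^k+C_2r|x|^2$ is therefore subharmonic there. It satisfies $|\nabla\phi_0|\le1+Cr$ and $\|u^k-\nabla\phi_0\|_{L^1(X^{4r})}\le C\sqrt r$.

Let $H$ be a homothety of ratio $1-Cr$ mapping $X$ into $X^{4r}$. Then $\|H_\#\mu-\mu\|_{\mathrm{TV}}\le Cr$. The function $\phi=(\phi_0\circ H)/(1+Cr)$ is subharmonic and 1-Lipschitz. Comparing through the plan $(\mathrm{id},\nabla\phi_0)_\#H_\#\mu$ gives
$$W_1\big(\pi_\phi,(\mathrm{id},u^k)_\#\mu\big)\le C\sqrt r.$$
Finally, $m_J=(1+O(h))\mu(X_J)$ on interior cells, so
$$W_1\big(\pi^k,(\mathrm{id},u^k)_\#\mu\big)\le C(h+\|S^k\|_{L^1})\le C\delta.$$
Since $\sqrt r=\delta^\alpha$, the theorem follows. ∎

## 5 No freezing below dimension two

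### 5.1 From subharmonic to convex

A symmetric matrix of rank at most one and non-negative trace is positive semi-definite. To use this for Lipschitz functions, we work on a contact set as in the Alexandrov–Bakelman–Pucci method [10, Chapter 3].

**Lemma 5.1.** Let $\phi$ be 1-Lipschitz and subharmonic, and let $0<\gamma\le1$. Suppose that on some segment in $X^\gamma$, with direction $e$, the function $\phi$ exceeds its chord by at least $\gamma$ at some point. Then there are a compact set $\Gamma\subset\operatorname{int}X$ and a semiconcave function $Q$ on $\mathbb R^d$ such that:

1. $|\Gamma|\ge\gamma^{2d}/C$, and $\partial_{ee}Q\le-\gamma/C$ in distributions;
2. $Q$ touches $\phi$ locally from above at every point of $\Gamma$;
3. $Q$ is differentiable on $\Gamma$, and $\nabla Q|_\Gamma$ is Lipschitz.

*Proof.* Choose coordinates $z=(z_1,z')$ in which the segment is $[0,L]\times\{0\}$. Let $A(z_1)$ be the chord and $D=\operatorname{diam}X$. Set
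$$U=(0,L)\times\{|z'|<\gamma\},\qquad P(z)=A(z_1)+\frac{\gamma}{D^2}z_1(L-z_1)+\frac2\gamma|z'|^2.$$
The maximum of $\phi-P$ on $\overline U$ is at least $3\gamma/4$. On the two ends, $\phi-P\le\gamma/8$. On the lateral boundary it is at least $\gamma$ below its value on the axis. Thus the maximum exceeds all boundary values by at least $\gamma/2$.

Let $\Theta$ be the infimum of the affine majorants of $\phi-P$ on $\overline U$ with slope $|p|\le\gamma/(4D)$. Define
$$Q=P+\Theta,\qquad\Gamma=\{x\in\overline U:Q(x)=\phi(x)\}.$$
Then $\Gamma$ is a compact subset of $U$, and every such slope is a supergradient of $\Theta$ at some point of $\Gamma$. Item 2 and the bound on $\partial_{ee}Q$ are immediate.

For $x\in\Gamma$ and a supergradient $p$ at $x$, set
$$g(z)=(\phi-P)(x)+p\cdot(z-x)-(\phi-P)(z).$$
We have $g\ge0$ on $U$, $g(x)=0$ and $\Delta g\le C/\gamma$. Its mean over any ball $B(x,t)\subset U$ is therefore at most $Ct^2/\gamma$.

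Let $g'$ correspond to another such pair $(x',p')$, with $|x-x'|\le t$ and $2t<\operatorname{dist}(\Gamma,\partial U)$. The affine function $g-g'$ has slope $p-p'$. Its mean absolute value on $B(x,t)$ is at most $Ct^2/\gamma$, so $|p-p'|\le Ct/\gamma$.

Thus the supergradient is unique on $\Gamma$ and locally $C/\gamma$-Lipschitz there. This proves item 3. Its image contains a ball of radius $\gamma/(4D)$, which gives $|\Gamma|\ge\gamma^{2d}/C$. ∎

**Proposition 5.2 (Rigidity).**

1. If $\pi_\phi\in\mathcal G$ has its $Y$-marginal concentrated on an $\mathcal H^2$-null set, then $\phi$ is convex.
2. If a probability measure $\pi$ on $X\times Y$ has its $Y$-marginal supported on $N$ points, then
$$\operatorname{gap}(\pi)\le C\big(N\operatorname{dist}(\pi,\mathcal G)\big)^{\alpha'},\qquad\alpha'=\frac1{8d+2}.$$

*Proof.* **Item 1.** If $\phi$ is not convex, Lemma 5.1 applies for some $\gamma$. Extend $\nabla Q|_\Gamma$ to a Lipschitz map $F$ on $\mathbb R^d$. Almost everywhere on $\Gamma$, the map $F$ equals $\nabla\phi$ and takes values in the null set.

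Apply Fubini's theorem and the area formula [12] on two-dimensional coordinate planes. They give $\partial_iF\wedge\partial_jF=0$ almost everywhere on $\Gamma$, for all $i,j$. Thus $DF$ has rank at most one there.

By Alexandrov's theorem, at almost every point of $\Gamma$ the function $Q$ has a second-order expansion with symmetric Hessian $DF$. Its trace is non-negative, since $Q$ touches a subharmonic function from above. So $DF$ is positive semi-definite, contradicting $\partial_{ee}Q\le-\gamma/C$.

**Item 2.** Choose $\pi_\phi\in\mathcal G$ at minimal distance $b$ from $\pi$. By item 1 we may assume $b>0$. If $Y_0$ is the set of atoms, then $\int_X\operatorname{dist}(\nabla\phi,Y_0)\,dx\le Cb$.

Suppose Lemma 5.1 applies with some $\gamma$. On lines parallel to $e$, the derivative $\partial_eQ$ decreases at rate at least $\gamma/C$. Hence
$$|\{x\in\Gamma:\operatorname{dist}(\nabla Q(x),Y_0)\le t\}|\le CNt/\gamma.$$
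For $t=\gamma^{2d+1}/(CN)$ this is at most $|\Gamma|/2$. It follows that $\gamma^{4d+1}\le CNb$.

Now put $\gamma=C_3(Nb)^{1/(4d+1)}$ with $C_3$ large. We may assume that $\gamma$ is small. By the preceding paragraph, $\phi$ exceeds no chord in $X^\gamma$ by $\gamma$. By Carathéodory's theorem, its convex envelope $\phi'$ on $X^\gamma$ satisfies $\phi-d\gamma\le\phi'\le\phi$.

Difference quotients of length $\gamma$ show that $\phi'$ is $(d+1)$-Lipschitz on $X^{2\gamma}$. Extend it from there to a convex function with the same Lipschitz constant. Lemma 4.2 gives $W_1(\pi_\phi,\pi_{\phi'})\le C\sqrt\gamma$. Since $\pi_{\phi'}$ is optimal, $\operatorname{gap}(\pi)\le C(b+\sqrt\gamma)$. ∎

### 5.2 Convergence in $O(n)$ rounds

Consider a sequence of problems with targets $\nu^n$, regularizations $\varepsilon_n$ and iterates $\pi^{n,k}$. We say that the scheme *does not freeze* if $\operatorname{gap}(\pi^{n,k_n})\to0$ whenever $k_n/n\to\infty$.

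**Theorem 5.3 (No freezing).** The following statements hold for all initial plans.

1. Suppose $n\varepsilon_n\log n\to0$ and $\nu^n\to\nu$ weakly, where $\nu$ is concentrated on an $\mathcal H^2$-null set. Then the hybrid scheme does not freeze. Whenever $k_n/n\to\infty$, the plans $\pi^{n,k_n}$ converge to the optimal plan between $\mu$ and $\nu$.
2. If the target is supported on $N$ points, then for all $k\ge1$,
$$\operatorname{gap}(\pi^k)\le CN^{\alpha'}\Big(\frac nk+\frac1n+n\varepsilon\log n\Big)^{\alpha\alpha'}.$$
The constant does not depend on the positions or masses of the atoms.

*Proof.* For $k<4n$ the bound in item 2 is trivial. For $k\ge4n$, there are at least $k/(4n)$ disjoint windows of $n+1$ rounds between $\pi^1$ and $\pi^k$. By Lemma 2.2, the objective decreases by at most $Cn/k$ in one of them. Theorem 4.3 and Lemma 2.2 then give $1\le j\le k$ with
$$\operatorname{dist}(\pi^j,\mathcal G)\le C(n/k+h+\theta)^\alpha,\qquad\operatorname{gap}(\pi^k)\le\operatorname{gap}(\pi^j)+Ch.$$
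Item 2 follows from Proposition 5.2.

In item 1, compactness of $\mathcal G$ shows that every cluster point of the selected iterates lies in $\mathcal G\cap\Pi(\mu,\nu)$. It is optimal by Proposition 5.2. Hence $\operatorname{gap}(\pi^{n,k_n})\to0$, and uniqueness of the optimal plan gives convergence. ∎

### 5.3 Comparison with pure domain decomposition

The next example is, up to translation and scaling, that of [13, Figure 1].

**Proposition 5.4.** Let $\mu^n$ be Lebesgue measure on $[0,1]^2$, let $n$ be even, and let $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$. Fix an initial plan, and let $p^0(x)$ be the fraction of mass at $x$ that it sends to $e_1$. Put $v(t)=\cos(\pi t)$ and $b=\int p^0(x)v(x_2)\,dx$. Without flow updates, for every $\varepsilon\ge0$,
$$\operatorname{gap}(\pi^k)\ge\tfrac12(|b|-4h)_+^2\,v(h)^{4k}.$$

*Proof.* Let $p$ denote the current fraction sent to $e_1$. Each cell problem has a unique solution, and in it $p$ is independent of $x_2$.

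Let $v_A$ and $v_B$ equal $v(hJ_2)$ on the cells $J$ of the respective partition. The mean of $v_B$ over a row of $A$-cells is $v(h)v_A$. The same holds with $A$ and $B$ exchanged, including in the boundary rows. An $A$-step therefore preserves $\int pv_A$ and leaves $\int pv_B=v(h)\int pv_A$. The analogous statement holds for a $B$-step. Thus
$$\int p^kv_A=v(h)^{2k}\int p^0v_A.$$
The optimal fraction $p^*=\mathbf 1_{x_1>1/2}$ satisfies $\int p^*v_A=0$. Consequently
$$\operatorname{gap}(\pi^k)=2\int|x_1-\tfrac12|\,|p^k-p^*|\ge\tfrac12\|p^k-p^*\|_{L^1}^2\ge\tfrac12\Big(\int p^kv_A\Big)^2.$$
Finally, $|v_A-v(x_2)|\le4h$. ∎

A tilted interface has $b\ne0$. For a small fixed accuracy, domain decomposition then needs at least order $n^2$ rounds. By Theorem 5.3 the hybrid scheme needs only order $n$, which is optimal because mass moves by $O(h)$ per round.

## 6 Targets of higher dimension

### 6.1 The hybrid scheme can freeze

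Let $X=[0,1]^d$ and $f=1$, with a pixel grid and any fixed $s$. Set
$$L=4s+2,\qquad q(z)=(z_1-Lz_2)^2-z_2^2,\qquad T=\tfrac b2\nabla q,$$
where $b>0$ is small enough that $T(X)\subset Y$. The function $q$ is subharmonic but not convex.

Take $\nu^n=T_\#\mu^n$ and $\pi^{n,0}=(\mathrm{id},T)_\#\mu^n$. The targets converge to the normalized measure $\mathcal H^2$ on a two-dimensional parallelogram.

**Proposition 6.1 (Sharpness).** One has $\lim_n\operatorname{gap}(\pi^{n,0})>0$. The following statements hold for flow updates between adjacent $A$-cells, and also between adjacent basic cells as in [13].

1. If $\varepsilon=0$, then $\pi^{n,k}=\pi^{n,0}$ for all $k$.
2. If $d=2$ and $0<\varepsilon_n=o(n^{-3})$, then $\sup_{k\le tn}\|\pi^{n,k}-\pi^{n,0}\|_{\mathrm{TV}}\to0$ for every $t>0$.

*Proof.* Constants may now depend on $s$ and $b$. Since $q(Le_1+e_2)<0$, the map $T$ is not monotone. This proves the claim about the gap.

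For an integer vector with $|z|_\infty\le4s$ and $z_2\ne0$, we have $|z_1-Lz_2|\ge2|z_2|$. Hence
$$q(z)\ge1\qquad\text{if }z\in\mathbb Z^d,\quad|z|_\infty\le4s,\quad(z_1,z_2)\ne0.\tag{15}$$
We also use the identity
$$c(x',Tx)-c(x,Tx)=\tfrac b2\big(q(x)-q(x')+q(x'-x)\big).\tag{16}$$

**Item 1.** Every step moves mass from $(x,Tx)$ to $(x',Tx)$, by at most $4s$ pixels in each coordinate. Both $x$ and $x'$ have law $\mu^n$. By (16), the change in cost is $\frac b2\mathbb E\,q(x'-x)$. This change is non-positive, so (15) forces $Tx'=Tx$ almost surely. The plan is unchanged.

**Item 2.** Here $T$ is injective. Let $P(x,z)$ be the mass at $(x,Tz)$ divided by the mass of a pixel. This matrix is doubly stochastic. Set
$$g=\max_x(1-P(x,x)),\qquad g_0=\exp\big(-1/(Cn^2\varepsilon_n)\big).$$

After a cell solve, the block of $P$ on $X_J\times X_J$ has row and column sums in $[1-Cg,1]$, where $g$ is the value before the solve. Its off-diagonal part is a flow with divergence $O(g)$. It decomposes into paths of total weight $O(g)$ and at most $C$ cycles.

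By the product form of entropic minimizers, (15) and (16), the product of the entries along a cycle of length $m$ is at most $g_0^m$. Each cycle therefore has weight at most $g_0$. So an $A$- or $B$-step replaces $g$ by at most $C(g+g_0)$.

In a flow update, moving unit mass between distinct cells costs the expectation of (16), plus $O(hg)$. The terms $q(x)-q(x')$ cancel over the whole flow. What remains is at least $h^2/C-Chg$ per unit mass. The flow update is thus trivial as long as $g/h$ is small enough.

By induction, $g\le C^{2tn}g_0=o(h)$ during the first $tn$ rounds, since $1/(n^2\varepsilon_n)\gg n$. ∎

### 6.2 Sheared partitions

The Laplacian in Theorem 4.3 comes from the cubical shape of the cells. For $M\in\mathrm{SL}_d(\mathbb Z)$, define an *$M$-round* by using the cells $X\cap hM(J+Z)$ in Definition 2.1. On a pixel grid, interior cells contain the same number of pixels as before.

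**Theorem 6.2 ($O(n)$ rounds for all targets).** For every $\gamma>0$ there are $M_1,\dots,M_m\in\mathrm{SL}_d(\mathbb Z)$ and $\lambda,t,\theta_0>0$, depending only on $\gamma$, $X$ and $f$, with the following property. Cycle through the matrices, performing $\lceil\lambda n\rceil+1$ rounds with each. If $\theta+h\le\theta_0$, then for every target and every initial plan,
$$\operatorname{gap}(\pi^k)\le\gamma\qquad\text{for all }k\ge tn.$$

*Proof.* The substitution
$$x'=M^{-1}x,\qquad y'=M^\top y/\|M\|,\qquad\varepsilon'=\varepsilon/\|M\|$$
turns $M$-rounds into ordinary rounds and preserves the assumptions of Section 2.1. Thus Lemma 2.2 and Theorem 4.3 hold for $M$-rounds, with constants depending on $M$. The set $\mathcal G$ is replaced by a compact set $\mathcal G_M$ of plans $\pi_\phi$ with
$$\operatorname{tr}(MM^\top D^2\phi)\ge0$$
in distributions.

Every plan in $\bigcap_M\mathcal G_M$ is optimal. Indeed, given $v\in\mathbb Z^d$, choose a non-zero integer vector $w\perp v$ and take $M=I+jvw^\top$. Dividing the inequality by $j^2$ and letting $j\to\infty$ gives $\partial_{vv}\phi\ge0$. Hence $\phi$ is convex.

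The probability measures on $X\times Y$ with gap at least $\gamma/2$ form a compact set disjoint from this intersection. There are therefore $M_1,\dots,M_m$ and $b>0$ such that
$$\max_i\operatorname{dist}(\pi,\mathcal G_{M_i})<2b\quad\Longrightarrow\quad\operatorname{gap}(\pi)<\gamma/2.\tag{17}$$

An $M$-round moves mass by at most $C\|M\|h$. Choose $\lambda$ so small that, for large $n$, any two iterates in one cycle are at distance less than $b$.

The total decrease of $E$ after the first round is bounded. So for large $t$, some full cycle completed before round $tn$ has decrease $O(1/t)$. If $t$ is large and $\theta_0$ is small, Theorem 4.3 gives, for each $i$, an iterate of this cycle within $b$ of $\mathcal G_{M_i}$. By (17), the last iterate of the cycle has gap less than $\gamma/2$. Lemma 2.2 finishes the proof. ∎

## 7 Conclusion

On the time scale of $n$ iterations, flow updates enforce that the barycentric map is a gradient. Domain decomposition enforces that the plan is deterministic and that the map has non-negative divergence. These conditions imply optimality for targets concentrated on $\mathcal H^2$-null sets. For two-dimensional targets they do not, and the scheme can freeze. Varying the shape of the cells supplies the missing convexity inequalities.

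Three questions remain open. First, our positive results do not cover flow updates between basic cells, because these break up composite cells and (9) is lost. Second, Proposition 6.1 uses a pixel grid and very small regularization. We do not know whether cubical cells can freeze for a two-dimensional target when $\ell$ is Lebesgue measure or when $\varepsilon\sim n^{-2}$. Third, while the order $n$ in Theorem 5.3 is optimal, the exponent $\alpha\alpha'$ is presumably far from sharp.
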